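# Hardness of Efficiency in Compact Multi-objective Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number $d\ge2$ of objectives, the multi-objective coordination ratio of a normal form is computable in polynomial time. I determine how much of this survives in two compact representations, with numbers written in binary. For a population of identical, non-interacting consumers with twelve actions and three objectives, checking one efficiency guarantee is coNP-complete. With a fixed number of actions, this check is polynomial for $d=2$, and the ratio has a fully polynomial approximation scheme for every fixed $d$. For graphical games of length $L$, even without edges, approximating the ratio within a factor $2^{L/4}$ is NP-hard for $d=2$ and $\Sigma_2^p$-hard for $d\ge3$. On bounded treewidth, the associated gap problem is complete for these classes.

## 1 Introduction

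When agents care about several things at once, such as money and health, the cost of their selfishness is a set of vectors. Ismaili [9,10] formalized this as the *multi-objective coordination ratio* (MO-CR) and computed it in polynomial time on normal forms. Large economies, however, are described compactly, and [9] meets them in two ways. Its model of the tobacco market describes six billion consumers by two small tables. Its approximation scheme is aimed at graphical games and symmetric action-graph games, for which it suggests adapting known algorithms.

This work proves lower bounds in both settings, together with matching upper bounds.

| Games | Task | $d=2$ | fixed $d\ge3$ |
|---|---|---|---|
| Population games, fixed number of actions | check a guarantee | polynomial | coNP-complete from 12 actions |
| Population games, fixed number of actions | approximate | FPTAS | FPTAS |
| Graphical games, bounded treewidth | approximate (gap problem) | NP-complete | $\Sigma_2^p$-complete |

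All the lower bounds in this table hold for agents who do not interact, so that equilibria are trivial to find. The difficulty lies in the ratio itself.

Section 2 states the computational problems. Section 3 treats population games, and Section 4 treats graphical and action-graph games. Earlier work is discussed next to the results it bears on. Proofs are in the appendix.

A *multi-objective game* has agents $i\in\{1,\dots,n\}$, finite action-sets $A^i$ with product $A$, and evaluations $v^i:A\to\mathbb N^d$ to be maximized. The number $d$ is fixed. Numbers are written in binary, and $L$ is the length of the description. For vectors, $y\succsim x$ means $y_k\ge x_k$ for all $k$, and $y$ *dominates* $x$ if moreover $y\ne x$. The undominated members of a set $Y$ form $\mathrm{EFF}[Y]$. The componentwise product is written $\rho\star z$, and $\mathbf 1=(1,\dots,1)$.

**Definition 1 (Pareto-Nash equilibrium [15]).** A profile $a$ belongs to $\mathrm{PN}$ if no agent $i$ has an action $b^i$ such that $v^i(b^i,a^{-i})$ dominates $v^i(a)$.

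The *outcome* of $a$ is $u(a)=\sum_i v^i(a)$. Let $\mathcal E=u(\mathrm{PN})$ and $\mathcal F=\mathrm{EFF}[u(A)]$. Throughout, outcomes have positive components and $\mathcal E\neq\emptyset$. All the games constructed below satisfy this.

**Definition 2 (MO-CR [9]).** The *guaranteed ratios* are
$$R=R[\mathcal E,\mathcal F]=\{\rho\in\mathbb R_+^d \mid \forall y\in\mathcal E,\ \exists z\in\mathcal F,\ y\succsim\rho\star z\},$$
and the MO-CR is $\mathrm{EFF}[R]$.

**Example 1 (A small merger).** A town council chooses among three plans, worth $(1000,1000)$, $(10^6,998)$ and $(998,10^6)$. Independently, each of two shops chooses between $(1,0)$ and $(0,1)$. Every profile is an equilibrium. The outcome $(1001,1001)$ is efficient and every outcome is at least $(998,998)$, so the ratio $(99.7\%,99.7\%)$ is guaranteed.

Now merge the shops into one, which chooses between $(2,0)$ and $(0,2)$. The set of outcomes moves by at most one unit on each objective. But $(1002,1000)$ and $(1000,1002)$ are dominated, so every efficient outcome has a component of at least $10^6$. Every guaranteed ratio now has a component below $0.11\%$.

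## 2 Assessing the Multi-objective Coordination Ratio

Lower bounds for decision problems do not depend on the size of the output, so I use two of them.

**Definition 3.** Given a game and a positive rational vector $\rho$:

- **Check** asks whether $\rho\in R$.
- **Gap** also receives $\varepsilon\in(0,1]$, with $1/\varepsilon$ in unary. It must accept if $\rho\in R$ and reject if $\rho/(1+\varepsilon)\notin R$.

A *$\gamma$-approximation* of the MO-CR is a finite set $X\subseteq R$ such that each $\rho\in R$ satisfies $\gamma\rho'\succsim\rho$ for some $\rho'\in X$.

This is the notion of approximation of [9,10]. A $(1+\varepsilon)$-approximation solves Gap: accept if $(1+\varepsilon)\rho'\succsim\rho$ for some $\rho'\in X$. The known approximation scheme rests on the following result.

**Fact 1 ([9], Lemma 1 and Algorithm 1).** Suppose that finite sets $E,F$ of positive vectors satisfy
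$$\forall y\in\mathcal E\ \exists y'\in E:\ y\succsim y',\qquad \forall y'\in E\ \exists y\in\mathcal E:\ (1+\delta)y'\succsim y,\tag{1}$$
$$\forall z'\in F\ \exists z\in\mathcal F:\ z'\succsim z,\qquad \forall z\in\mathcal F\ \exists z'\in F:\ (1+\delta)z\succsim z'.\tag{2}$$
Then a $(1+\delta)^2$-approximation of the MO-CR can be computed from $E$ and $F$ in polynomial time.

Finding $E$ and $F$ is called *Phase 1* in [9], where it is left to a subroutine. I show that a polynomial subroutine exists for population games with a fixed number of actions. Unless P = NP, none exists for the two classes for which it was proposed.

## 3 Application to Population Games

**Definition 4.** A *population game* has an industry and $\nu$ identical consumers, each agent having at most $\alpha$ actions. It is described by $\nu$ and by two tables $v^0,v^1$. When the industry plays $b$, a consumer who plays $a$ obtains $v^1(b,a)$ and adds $v^0(b,a)$ to the evaluation of the industry.

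The tobacco model of [9] has this form, with $\alpha=d=3$. For fixed $\alpha$ and $d$, the input consists of a bounded number of integers. Enumerating how many consumers play each action gives the MO-CR in time polynomial in $L$ and $\nu$ [10], but $\nu$ can be exponential in $L$.

There is good reason to expect better. De Loera, Hemmecke and Köppe [3] showed that, for integer programs with a fixed number of variables and of linear objectives, the efficient outcomes can be counted in polynomial time and listed with polynomial delay. Nevertheless, the coordination ratio is hard.

**Theorem 1 (Twelve actions).** *For all fixed $\alpha\ge12$ and $d\ge3$, Check is coNP-complete on population games. It remains so when the industry is absent, every profile is an equilibrium, and all components of $\rho$ are equal.*

A hard instance is thus a $12\times3$ table of integers, a population size and one percentage. The same instances show that Gap cannot be solved in time polynomial in the lengths of the game and of $\rho$ and in $\log(1/\varepsilon)$, unless P = NP.

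The reduction starts from *Simultaneous Incongruences*: given pairs $(a_l,m_l)$ of positive integers, is there an integer $s$ with $s\not\equiv a_l \pmod{m_l}$ for all $l$? This problem is NP-complete [16], [6, problem AN2]. Put $B=1+\prod_l m_l$. Call an integer $s\in[0,B]$ *covered* if $s\le1$ or $s\equiv a_l\pmod{m_l}$ for some $l$. As $[2,B]$ is a full period, the answer is yes exactly when some $s\in[0,B]$ is uncovered.

The first step stores all the congruences in three integers. Given $D>\theta\ge1$, let $f(g)=\theta g\bmod D$. Call an integer $g\ge0$ *split* if $g=g'+g''$ with $g',g''\ge1$ and $f(g')+f(g'')<D$.

**Lemma 1.** *One can compute in polynomial time integers $M>B$ and $D>\theta\ge1$ such that all unsplit integers lie in $[0,D]$, and their residues modulo $M$ are exactly the covered integers.*

The idea of Lemma 1, storing arithmetic progressions in one continued fraction, is due to Nguyen and Pak [13]. They used it to prove that Presburger sentences with three quantifier blocks are hard even with boundedly many variables and inequalities. Their application to Pareto optima uses a quadratic objective. Here the objectives are linear and the only constraint is the size of the population. The new step is to obtain all three quantifiers from Definition 2:

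1. An equilibrium selects a residue $s$.
2. The tolerance $\rho$ lets the efficient outcome range over the integers $s+Mj$.
3. A dominating profile exhibits a splitting of $s+Mj$.

Theorem 1 needs both the third objective and exactness.

**Theorem 2 (Computation for population games).** *Fix $\alpha$ and $d$. On population games:*

1. *Check is in coNP.*
2. *If $d=2$, Check is solvable in polynomial time.*
3. *A $(1+\varepsilon)$-approximation of the MO-CR is computable in time polynomial in $L$ and $1/\varepsilon$.*

The proof uses integer programming in fixed dimension [1,12], as does [3]. With two objectives, one quantifier can be removed: if no outcome below a given vector is efficient, then two outcomes suffice to dominate them all.

## 4 Approximation of the MO-CR for Graphical and Action-Graph Games

In a *graphical game*, the agents are the vertices of a graph. Each has an explicit table indexed by his own action and those of his neighbours. In a *symmetric singleton congestion game*, all agents choose one resource from a common list. An explicit table gives the evaluation of each resource for each number of users. These are the symmetric action-graph games [11] whose action graph has only loops.

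### 4.1 Lower Bounds

**Theorem 3 (No approximation).** *Consider either graphical games without edges and with at most four actions per agent, or symmetric singleton congestion games. It is NP-hard for $d=2$, and $\Sigma_2^p$-hard for each $d\ge3$, to distinguish between the following cases:*

- *Yes: the ratio $(99\%,\dots,99\%)$ is guaranteed.*
- *No: every guaranteed ratio has a component below $2^{-1-L/4}$.*

A $2^{L/4}$-approximation distinguishes these cases. Hence none is computable in polynomial time unless P = NP. For $d\ge3$, even an NP oracle does not suffice unless the polynomial hierarchy collapses.

The suggestion in [9] is to carry out Phase 1 with approximate Pareto sets [14], computed for instance on a junction tree [4]. Such a set approximates the region *below* the efficient outcomes. Condition (2) asks for the region *above* them. Example 1 shows that the second region can change drastically while the first hardly moves. The proof of Theorem 3 makes this change depend on a subset-sum question.

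Large numbers are essential on graphs of bounded treewidth, where junction trees give exact pseudo-polynomial algorithms [10].

### 4.2 Matching Upper Bounds

**Theorem 4 (Bounded treewidth).** *Fix $w\ge0$. On graphical games of treewidth at most $w$, Gap is NP-complete for $d=2$ and $\Sigma_2^p$-complete for each fixed $d\ge3$, as a promise problem.*

Membership in NP is not immediate, because a certificate has to vouch for the efficiency of an outcome. I use approximate Pareto sets that are exact on one objective, a notion studied by Herzel et al. [8]. For $d=2$, an outcome that is undominated by two such sets is close to an efficient outcome.

## 5 Prospects

I do not claim that twelve actions are necessary in Theorem 1. The least number for which three objectives are hard remains open. Theorem 3 exploits the fact that the MO-CR depends discontinuously on the evaluations. It would be useful to find a continuous variant that still takes no side among the efficient outcomes and can be approximated on junction trees.

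## Appendix A. Proofs

### A.1 Proof of Lemma 1

**Construction.** Form a sequence $s_0,\dots,s_\ell$ as follows. Start with $s_0=0$ and $s_1=1$. Then, for each $l$ in turn, list in increasing order the integers of $[2,B]$ congruent to $a_l$ modulo $m_l$. The terms of the sequence are exactly the covered integers, and $\ell\ge2$.

Call an index $k\in[1,\ell-1]$ a *break* if $k=1$, or if $k$ is the first or last index of one of these progressions. Let
$$M=1+B\prod_{k\text{ a break}}s_k .$$
At a break, $s_k$ is invertible modulo $M$, so we can choose $c_k\in[2,M+1]$ with $c_ks_k\equiv s_{k-1}+s_{k+1}\pmod M$. At every other index this congruence holds with $c_k=2$.

Define two solutions $(g_k)$ and $(h_k)$ of the recurrence
$$x_{k-1}+x_{k+1}=c_kx_k\qquad(1\le k<\ell)$$
by $g_0=0$, $g_1=1$ and by $h_\ell=0$, $h_{\ell-1}=1$. Since $c_k\ge2$, the sequence $g_k$ strictly increases and $h_k$ strictly decreases. By induction, $g_k\equiv s_k\pmod M$. Put $D=h_0$ and $\theta=h_1$, so that $D>\theta\ge1$.

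Although $\ell$ may be exponential, there are only linearly many breaks. Between consecutive breaks, $h_k$ is an arithmetic progression of at most $B$ steps, which can be crossed with one multiplication. Going backwards, each such stretch multiplies the current value by at most $B+1$, and each break multiplies it by at most $M+1$. So $M,D,\theta$ have polynomial length and are computable in polynomial time.

**The unsplit integers are $g_0,\dots,g_\ell$.** Let $p_k=(g_k,h_k)$. The points $p_0=(0,D)$ and $p_1=(1,\theta)$ form a basis of the lattice
$$\{(g,h)\in\mathbb Z^2\mid h\equiv\theta g \pmod D\}.$$
By the recurrence, every pair $p_{k-1},p_k$ is also a basis. In particular $f(g_k)=h_k$ for $k\ge1$. Comparing the determinants of the first and last pairs gives $g_\ell=D$.

The directions of the $p_k$ turn monotonically from the vertical axis to the horizontal axis. Hence every lattice point of the nonnegative quadrant is a nonnegative integer combination of two consecutive $p_k$. Apply this to $(g,f(g))$ with $g\ge1$. The point $p_0$ cannot occur, because $f(g)<D$. Therefore
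$$\text{for every } g\ge1 \text{ there is } k\ge1 \text{ with } g_k\le g \text{ and } h_k\le f(g).\tag{3}$$

Since $f$ is additive modulo $D$, an integer $g$ is split if and only if $f(g')\le f(g)$ for some $1\le g'<g$. If $g\ge1$ is none of the $g_k$, then (3) shows that $g$ is split. If $1\le g'<g_m$, then (3) gives $k<m$ with $f(g')\ge h_k>h_m=f(g_m)$, so $g_m$ is unsplit. Finally, $g_0=0$ is unsplit. ∎

### A.2 Proof of Theorem 1

Membership in coNP is part of Theorem 2. It suffices to prove hardness for $\alpha=12$ and $d=3$, since one can add constant objectives. Take $B,M,D,\theta$ from Lemma 1 and put
$$\nu=4B(B+MD),\qquad J=2\nu^2/B,\qquad \Lambda=\nu^5 .$$
Then $\nu\ge64$ and $B,M,D\le\nu$. Also, $J$ is a multiple of $2\nu$, and $J\le\nu^2$.

**Step 1: nine weights that recognize split integers.** For $x\in\mathbb N^8$, define the affine forms
$$\begin{aligned}
\varphi_1&=\theta(x_1+1)-Dx_2-x_3, &\qquad \varphi_3&=x_3+x_6+x_7-(D-1),\\
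\varphi_2&=\theta(x_4+1)-Dx_5-x_6, & \psi&=x_1+x_4+2-Mx_8,
\end{aligned}$$
$$\tau(x)=x_8+J\psi+\Lambda\varphi_1+\Lambda^2\varphi_2+\Lambda^3\varphi_3 .$$
The constant term $\tau(0)$ is divisible by $\nu$. Let $\omega_0=\tau(0)/\nu$. For $1\le l\le8$, let $\omega_l$ be $\omega_0$ plus the coefficient of $x_l$ in $\tau$. The sums of $\nu$ terms from $\{\omega_0,\dots,\omega_8\}$, with repetition, form the set
$$Q=\{\tau(x)\mid x\in\mathbb N^8,\ x_1+\dots+x_8\le\nu\}.$$

*Claim.* For integers $0\le i\le\nu$ and $0\le j\le D$, we have $2\nu i+j\in Q$ if and only if $s=iB/\nu$ is an integer and $s+Mj$ is split.

Suppose that $\tau(x)=2\nu i+j$ and $\sum_l x_l\le\nu$. Then
$$|x_8+J\psi-2\nu i-j|\le\nu+\nu^2(\nu^2+2)+2\nu^2+\nu<\Lambda,$$
and $|\varphi_1|,|\varphi_2|\le D(\nu+1)<\Lambda$. Reducing modulo $\Lambda$ repeatedly gives
$$x_8+J\psi=2\nu i+j,\qquad \varphi_1=\varphi_2=\varphi_3=0 .$$
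Reducing the first equation modulo $2\nu$ gives $x_8=j$, and then $\psi=iB/\nu=s$. Thus $s+Mj=(x_1+1)+(x_4+1)$. The other equations say that $x_3+x_6<D$, that $x_3=f(x_1+1)$ and that $x_6=f(x_4+1)$. So $s+Mj$ is split.

Conversely, given a splitting $s+Mj=g'+g''$, take
$$x=\big(g'-1,\ \lfloor\theta g'/D\rfloor,\ f(g'),\ g''-1,\ \lfloor\theta g''/D\rfloor,\ f(g''),\ D-1-f(g')-f(g''),\ j\big).$$
Then $\tau(x)=2\nu i+j$ and $\sum_l x_l\le2(B+MD)+2D\le\nu$. This proves the claim.

**Step 2: the game.** Each action has a *weight* and a *grade*.

| Number of actions | Weights | Grade |
|---|---|---|
| 2 | $0,\ 2\nu$ | 0 |
| 1 | $2\nu+1$ | 1 |
| 9 | $\omega_0,\dots,\omega_8$ | 2 |

Let $S=(2\nu-1)D$. A consumer who plays an action of weight $\omega$ and grade $\kappa$ obtains
$$H\mathbf 1+\big((2\nu-1)\omega,\ -(S+1)\omega,\ D\kappa\big).$$
Here $H=(2S+2)W$, where $W$ is the largest absolute value of a component of the second vector over the twelve actions. Let
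$$\rho=r\mathbf 1,\qquad r=\frac{\nu H}{\nu H+S+1/2}.$$
All these numbers have polynomial length.

Each $\omega_l$ differs by at most $3\nu\Lambda^2$ from $(\xi-(D-1)/\nu)\Lambda^3$ for some $\xi\in\{0,1\}$. Since $1\le D-1\le\nu-1$, we get $|\omega_l|\ge(\nu^4-3\nu)\Lambda^2>2\nu+1$. So actions of different grades have different weights. Actions of different weights are incomparable on the first two objectives. Hence no action dominates another, and every profile is an equilibrium.

**Step 3: reading the guarantee.** An outcome is determined by its total weight $t$ and its total grade $\kappa\in[0,2\nu]$. Outcomes with different total weights are incomparable. So each attainable total weight $t$ has exactly one efficient outcome, that of largest grade. This grade is $2\nu$ if and only if $t\in Q$.

Every component $y_k$ of an outcome lies in $[\nu(H-W),\nu(H+W)]$. By the choice of $H$,
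$$S<\frac{y_k}{r}-y_k=\frac{y_k}{\nu H}\Big(S+\frac12\Big)<S+1 .$$
As outcomes are integral, $y\succsim\rho\star z$ holds exactly when $z_k-y_k\le S$ for all $k$. If $y$ and $z$ have totals $(t,\kappa)$ and $(t',\kappa')$, this reads
$$t\le t'\le t+D\qquad\text{and}\qquad\kappa'-\kappa\le2\nu-1 .$$
If $\kappa\ge1$, the efficient outcome of weight $t'=t$ satisfies these conditions. The outcomes with $\kappa=0$ have the weights $2\nu i$ for $0\le i\le\nu$. Therefore $\rho\in R$ if and only if
$$\text{for each integer } i\in[0,\nu],\text{ some attainable weight in }[2\nu i,\,2\nu i+D]\text{ is not in }Q.\tag{4}$$

**Step 4: correctness.** Suppose that some $s\in[0,B]$ is uncovered. By Lemma 1, $s+Mj$ is split for all $j\ge0$. For $i=s\nu/B$, the claim puts every integer of $[2\nu i,2\nu i+D]$ in $Q$. So (4) fails.

Suppose now that every $s\in[0,B]$ is covered. Fix $i$ and let $s=iB/\nu$.

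- If $s$ is zero or is not an integer, then $2\nu i$ is attainable and, by the claim, lies outside $Q$.
- Otherwise, Lemma 1 gives an unsplit integer $s+Mj$ with $0\le j\le D$, so $2\nu i+j\notin Q$. Moreover $i\ge\nu/B\ge j$. This weight is attained by $j$ consumers of weight $2\nu+1$, $i-j$ consumers of weight $2\nu$, and $\nu-i$ consumers of weight $0$.

So (4) holds. Thus $\rho\in R$ exactly when the instance of Simultaneous Incongruences is negative. ∎

For the remark after Theorem 1, let $q$ be the denominator of $r$ and let $V=\nu(H+W)$. If $y_k<rz_k$, then $rz_k\ge y_k+1/q>(1+\varepsilon)y_k$ for $\varepsilon=1/(2qV)$. At this precision, Gap coincides with Check.

### A.3 Proof of Theorem 2

Call a formula *short* if it is a Boolean combination of a bounded number of rational linear inequalities in a bounded number of integer variables.

**Fact 2 ([1]; see also [12]).** If $\Phi$ is short and all variables range over given finite intervals, then the sentence $\exists x\,\forall x'\,\Phi(x,x')$ can be decided in polynomial time.

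Indeed, $\neg\Phi$ describes the integer points of a bounded number of polytopes. In fixed dimension, Barvinok and Woods compute in polynomial time the generating functions of the projections of these sets, that of their union, and the cardinality of this union. It remains to compare this cardinality with the number of values of $x$.

Up to permuting the consumers, a profile is a vector of counts $x_{b,a}\in\mathbb N$ with sum $\nu$, supported on a single action $b$ of the industry. The outcome is linear in $x$. For each $b$, the evaluation that the industry would obtain by deviating is also linear in $x$. The consumers' equilibrium condition says that certain counts are zero. Hence "$x$ is a profile" and "$x$ is an equilibrium" are short formulas, and we may quantify over outcomes and over equilibrium outcomes.

**Part 1.** A certificate for $\rho\notin R$ is an equilibrium whose outcome $y$ makes the following sentence false: there is an outcome $z$ with $y\succsim\rho\star z$ such that no outcome dominates $z$. Fact 2 decides this sentence.

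**Part 2.** Fix $y$, and call an outcome $z$ *low* if $y\succsim\rho\star z$. I claim that no efficient outcome is low if and only if there are two outcomes $z',z''$, neither of them low, such that every low outcome $z$ satisfies $z'\succsim z$ or $z''\succsim z$.

If such $z',z''$ exist, they differ from every low outcome, so every low outcome is dominated.

Conversely, suppose that no efficient outcome is low. Among the outcomes with $z_1>y_1/\rho_1$, let $z'$ maximize the second component. Among those with $z_2>y_2/\rho_2$, let $z''$ maximize the first. At least one of these two sets is nonempty; if only one is, take $z'=z''$. A low outcome $z$ is dominated by an efficient outcome, which lies in one of the two sets. In the first case $z'\succsim z$, and in the second $z''\succsim z$. This proves the claim.

So $\rho\notin R$ is expressed by a sentence $\exists y,z',z''\ \forall z\ \Phi$ with $\Phi$ short, and Fact 2 applies.

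**Part 3.** Assume $\varepsilon\le1$ and let $\delta=\varepsilon/3$. Let $V=2^{O(L)}$ bound all components of outcomes. Cut $[1,V]$ into $O(L/\delta)$ integer intervals of the form $[a,\lfloor(1+\delta)a\rfloor]$. For each product of $d$ such intervals, Fact 2 decides whether this box meets $\mathcal E$ and whether it meets $\mathcal F$. Let $E$ consist of the lower corners of the boxes that meet $\mathcal E$, and $F$ of the upper corners of those that meet $\mathcal F$. Then (1) and (2) hold. Since $(1+\delta)^2\le1+\varepsilon$, Fact 1 concludes. ∎

### A.4 Proof of Theorem 3

**The game without edges.** Take positive integers $w_1,\dots,w_m$ with sum $T$, and let $\mathcal S$ be the set of their subset sums. Take integers $1\le t^-\le t^+\le T$ and $1\le\sigma\le T$. Put $c=300T$, and let $H>c+T$ be a power of two to be fixed later. First let $d=3$.

Agent $i\le m$ chooses between $(w_i,0,0)$ and $(0,w_i,0)$. This is the usual way to make all subset sums incomparable: together, these agents contribute $(t,T-t,0)$ with $t\in\mathcal S$. A last agent chooses among
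$$\begin{aligned}
p^0&=(c,\ c,\ c), &\qquad p^1&=(H,\ c-t^+-1,\ c),\\
p^2&=(c-T+t^--1,\ H,\ c), & p^3&=(c+\sigma,\ c-\sigma,\ H).
\end{aligned}$$
Call an outcome *small* if it uses $p^0$. Since $p^0$ is undominated, all small outcomes belong to $\mathcal E$.

Small outcomes do not dominate each other. The small outcome $(c+t,\,c+T-t,\,c)$ is dominated by an outcome that uses

- $p^1$, if and only if $t>t^+$ (the best subset sum to add is $0$);
- $p^2$, if and only if $t<t^-$ (the best subset sum to add is $T$);
- $p^3$, if and only if $t-\sigma\in\mathcal S$ (the first two components must be equal).

Thus a small efficient outcome exists if and only if
$$\exists t\in\mathcal S\cap[t^-,t^+]:\quad t-\sigma\notin\mathcal S.\tag{5}$$
For $d>3$, add objectives on which the last agent always obtains $c$ and the others obtain $0$. For $d=2$, delete $p^3$ and the third objective. Condition (5) then becomes $\mathcal S\cap[t^-,t^+]\ne\emptyset$.

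**The gap.** All components of all outcomes are at least $c-2T=298T$. Those of small outcomes are at most $301T$. If a small efficient outcome exists, it witnesses the ratio $\frac{298}{301}\mathbf 1\succsim0.99\cdot\mathbf 1$ for every equilibrium.

Otherwise, every efficient outcome has a component of at least $H$. Comparing with a small equilibrium outcome, every guaranteed ratio has a component of at most $301T/H$. The number $H$ is written at most three times, so $L\le3\log_2H+P$, where $P$ is polynomial in the length of the data and independent of $H$. A value of $\log_2H$ of polynomial magnitude therefore ensures $301T/H<2^{-1-L/4}$.

**Two objectives.** Take $t^-=t^+$ equal to the target of a Subset Sum instance [6]. This proves NP-hardness.

**Three or more objectives.** *Subset-Sum-Interval* is the following problem. Given positive integers $q_1,\dots,q_k$, $a$ and $e\le k$, is there an integer in $[a,a+2^e)$ that is not a subset sum of the $q_i$? It is $\Sigma_2^p$-complete [5].

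Let $K=a+2^e$. As weights, take the $q_i$ and, for each $0\le j<e$, the two numbers $K$ and $K+2^j$. Put
$$t^-=eK,\qquad t^+=eK+2^e-1,\qquad\sigma=eK-a .$$
Every integer $t\in[t^-,t^+]$ is in $\mathcal S$, by choosing one number from each pair. Meanwhile $t-\sigma$ ranges over $[a,a+2^e)$. These integers are below $K$, so they lie in $\mathcal S$ exactly when they are subset sums of the $q_i$. Hence (5) holds exactly for the positive instances.

**The symmetric game.** Create one resource for each of the $m+1$ agents above, and one neutral resource. There are $n=5(m+1)$ agents. Each always receives $C\mathbf 1$, where $C=6000(c+T)$. In addition, if old agent $i$ has a $j$-th action ($1\le j\le4$) and resource $i$ has exactly $j+1$ users, then these users share equally $60$ times the vector of that action. The shares are integral.

Every outcome has the form $nC\mathbf 1+60z$, where $z$ sums at most one vector from each old agent. Every sum that uses all the old agents is attainable, by sending the spare agents to the neutral resource. A sum that omits an old agent is dominated. So the efficient outcomes are the vectors $nC\mathbf 1+60z$ with $z$ efficient in the old game.

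The profile in which everybody uses the neutral resource is an equilibrium, since a lone user of a resource receives no share. Its outcome $nC\mathbf 1$ is below all the others. If a small efficient $z$ exists, then $60z_k\le C/100$ for all $k$, and $0.99\cdot\mathbf 1$ is guaranteed. Otherwise, every guaranteed ratio has a component of at most $nC/H$. At most three numbers in the table depend on $H$, so $H$ can be chosen as before. ∎

### A.5 Proof of Theorem 4

Hardness follows from Theorem 3, with $\rho=0.99\cdot\mathbf 1$ and $\varepsilon=1$. Membership uses the following variant of standard dynamic programs [4,7].

**Lemma 2.** *Fix $d$ and $w$, and consider graphical games of treewidth at most $w$. Let $X$ be $A$ or $\mathrm{PN}$, let $k$ be an objective, and let $\delta\in(0,1]$. In time polynomial in $L$ and $1/\delta$, one can compute a set $P\subseteq u(X)$ such that each $x\in u(X)$ has a representative $x'\in P$ with*
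$$x'_k\ge x_k\qquad\text{and}\qquad(1+\delta)x\succsim x'\succsim x/(1+\delta).$$

*Proof.* Compute a rooted binary tree decomposition of width at most $w$ with $N=O(n)$ nodes [2]. Assign each agent to one node whose bag contains him. Then enlarge each bag by the neighbours of its members. The result is still a tree decomposition, because the subtree of a vertex meets the subtree of each of its neighbours. An enlarged bag is a union of at most $w+1$ closed neighbourhoods, each of which indexes a table of the input. It therefore has at most $L^{w+1}$ joint actions.

For a node $t$ and a joint action $b$ of its enlarged bag, consider the extensions of $b$ to all enlarged bags in the subtree of $t$. If $X=\mathrm{PN}$, keep only those in which every agent assigned in this subtree satisfies his equilibrium condition. Let $Z(t,b)$ be the set of total evaluations of the agents assigned in the subtree, over these extensions.

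If $X=\mathrm{PN}$ and an agent assigned to $t$ violates his condition under $b$, then $Z(t,b)$ is empty. Otherwise, its members are obtained by adding the evaluations of the agents assigned to $t$ and, for each child $t'$, one vector of some $Z(t',b')$ with $b'$ compatible with $b$. The union of the sets at the root is $u(X)$.

Run this recursion with the following trimming at each node. Put $\eta=\delta/(2N)$. Partition each axis into $\{0\}$ and the intervals $[(1+\eta)^j,(1+\eta)^{j+1})$ for $j\ge0$. For each $b$ and each product cell, keep one vector with the largest $k$-th component. Each trimmed set has $O((L/\eta)^d)$ vectors, so the running time is polynomial.

One trimming changes each component by a factor of at most $1+\eta$ and does not decrease component $k$. Adding nonnegative vectors preserves such bounds. By induction on the height, the total factor at the root is at most $(1+\eta)^N\le1+\delta$. ∎

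Let $\delta=\varepsilon/3$, and let $E\subseteq\mathcal E$ be given by Lemma 2 for $X=\mathrm{PN}$. A certificate provides, for each $y\in E$, a profile whose outcome $z^y$ satisfies $y\succsim\rho\star z^y$.

**Any fixed $d$.** Require also that no outcome dominates any $z^y$. This is a coNP condition. If $\rho\in R$, such a certificate exists. Conversely, if one exists, then every $y^0\in\mathcal E$ has a representative $y\in E$ with $(1+\delta)y^0\succsim y\succsim\rho\star z^y$ and $z^y\in\mathcal F$. Hence $\rho/(1+\varepsilon)\in R$. So Gap is in $\Sigma_2^p$.

**Two objectives.** Let $P_1$ and $P_2$ be given by Lemma 2 for $X=A$ and $k=1,2$. Require instead that no member of $P_1\cup P_2$ dominates any $z^y$. This is checked in polynomial time. Efficient outcomes pass the test, so a certificate exists if $\rho\in R$.

Suppose that an outcome $z$ passes the test, and take $z^*\in\mathcal F$ with $z^*\succsim z$. If $z^*_2>(1+\delta)z_2$, the representative $x'$ of $z^*$ in $P_1$ satisfies
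$$x'_1\ge z^*_1\ge z_1\qquad\text{and}\qquad x'_2\ge z^*_2/(1+\delta)>z_2 ,$$
which contradicts the test. Symmetrically, $P_2$ excludes $z^*_1>(1+\delta)z_1$. Hence $(1+\delta)z\succsim z^*$.

Given a certificate, every $y^0\in\mathcal E$ therefore satisfies $(1+\delta)^2y^0\succsim\rho\star z^*$ for some $z^*\in\mathcal F$. As $(1+\delta)^2\le1+\varepsilon$, we obtain $\rho/(1+\varepsilon)\in R$. So Gap is in NP. ∎
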